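\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hCov}{\widehat{\mathrm{Cov}}}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\bY}{\bar{\mathbf Y}}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}

\begin{document}
\begin{frontmatter}

\title{One limit for nine inter-regional correlation estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The functional connectivity of two brain regions is a single correlation
that must be estimated from many noisy voxel time series. Achard,
Coeurjolly, Lafaye de Micheaux, Lbath and Richiardi determined the almost
sure limits of nine estimators of this correlation, in a model with
intra-regional correlation, local noise and global noise. Their derivation
uses four propositions and treats the estimators in turn.

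We prove all nine limits with one calculation. A polarization identity
shows that every estimator is an average of values of the same statistic:
Spearman's disattenuated correlation, built from a covariance of
differences. It then suffices to find the limit of that covariance and to
cancel a common factor. The only result quoted is the strong law of large
numbers. The proof also allows the voxels to be selected from the data.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Functional magnetic resonance imaging (fMRI) records one time series per
voxel, whereas a connectivity graph needs one number per pair of regions.
One can obtain that number by averaging before or after correlating, by
correcting with nearby voxels, or by subtracting reference signals. These
choices lead to different values even when the recording is arbitrarily
long.

\citet{achard} made this precise. Their main theoretical result, collected
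in their Table~1, gives the almost sure limits of nine estimators. The
derivation occupies their Appendices C--G. One proposition gives the
moments of spatial averages, a second handles differences of voxels, a
third handles differences of local averages, and a fourth handles the
denominators that combine differences with replicates. The nine limits are
then deduced individually. Later work by \citet{lbath} and \citet{liu}
quotes some of these limits, and we know of no other proof of all nine.
Three earlier ideas enter the proof given here.

\textit{Replicates} have been used to remove measurement error from a
correlation since \citet{spearman04,spearman10}. Achard et al.\ adapt the
version of \citet{bergholm}. The cancellation in our last step is
Spearman's.

\textit{Differences} with two independent references isolate the error
variance of an instrument \citep{grubbs}. In clock metrology this is the
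three-cornered hat \citep{gray}. Its combination of three variances is
known to equal a single covariance, called the Groslambert covariance
\citep[see][]{vernotte}. That identity is our first step.

\textit{Aggregation} can be handled for all sets of voxels at once. Achard
et al.\ already compute moments for arbitrary subsets of a region, and
\citet{lbath} observe that the correlation of averages and the average of
correlations are the extreme cases of one cluster-based estimator. Passing
to the limit in a function of sample covariances is also standard;
\citet{maier} use it to study a different family of neuroimaging
estimators.

Our contribution is to notice that the covariance identity collapses the
whole family. It makes Pearson's correlation a special case of the
difference-based correlation. It also shows that the latter equals $1$ on
the diagonal, so that using no replicates amounts to using two identical
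ones. Only one statistic is left to study. We first recall the model and
the estimators, then state the result and compare the two proofs.
\ref{app:hyp} comments on the hypotheses, and \ref{app:proof} contains the
entire proof.

\section{Materials and Methods}

\subsection{The spatial model}\label{sec:model}

A finite set of voxels $\mathcal C\subset\mathbb Z^d$ is partitioned into
regions $\R_1,\dots,\R_J$. At voxel $i$ and time $t=1,\dots,T$ we observe
\[
Y_i(t)=X_i(t)+\varepsilon_i(t)+e(t).
\]
The signal $X$, the local noise $\varepsilon$ and the global noise $e$ are
centered, square integrable and mutually independent. The vectors
$(Y_i(t))_{i\in\mathcal C}$, $t\ge1$, are independent and identically
distributed (see \ref{app:hyp}), and we omit $t$ in population moments.

The variance of $e$ is $\sigma_e^2$. For $i\in\R_m$ and $i'\in\R_{m'}$,
with $|\cdot|$ the uniform norm,
\begin{equation}\label{eq:model}
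\begin{array}{lll}
\Cov(X_i,X_{i'})=\sigma_m^2\rho_{|i-i'|}, &
\Cov(\varepsilon_i,\varepsilon_{i'})=\sigma_\varepsilon^2\eta_{|i-i'|}
& \text{if } m=m',\\[3pt]
\Cov(X_i,X_{i'})=\sigma_m\sigma_{m'}r_{mm'}, &
\Cov(\varepsilon_i,\varepsilon_{i'})=0
& \text{if } m\ne m'.
\end{array}
\end{equation}
Here $\sigma_m>0$, $\rho_h\in(0,1]$, $\rho_0=\eta_0=1$, and $\eta_h=0$ for
all $h\ge p$, where $p\ge1$ is fixed.

The target is the inter-correlation $r_{jj'}$ for a fixed pair $j\ne j'$.
The estimators based on differences, and only those, require two further
regions $\R_k$ and $\R_{k'}$ with
\begin{equation}\label{eq:ref}
r_{kk'}=r_{jk}=r_{jk'}=r_{j'k}=r_{j'k'}=0.
\end{equation}

\subsection{Notation}

Every set of voxels below is nonempty and lies in one region. We write
$\bar Y_E=(\#E)^{-1}\sum_{i\in E}Y_i$, and similarly for other fields. Bold
letters are time series of length $T$, with sample covariance $\hCov$ and
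sample variance $\widehat\sigma^2$. For two sets in the same region, put
\[
\bar\rho_{E,F}=\frac1{\#E\,\#F}\sum_{i\in E,\,i'\in F}\rho_{|i-i'|},
\qquad \bar\rho_E=\bar\rho_{E,E},
\]
and define $\bar\eta_{E,F}$ and $\bar\eta_E$ in the same way. Translating
$E$ changes neither $\bar\rho_E$ nor $\bar\eta_E$. A $\nu$-neighbourhood
$\V$ is a cube of $(2\nu+1)^d$ voxels. The distance between two sets is the
least distance between their elements.

\subsection{Inter-correlation estimators}

\subsubsection{Correlations with and without differences}

The symbol $c(E,F)$ has one of two meanings, depending on the estimator.
The first is the sample Pearson correlation of $\bY_E$ and $\bY_F$. The
second uses reference series $\bZ=\bY_G$ and $\bZ'=\bY_{G'}$, where
$G\subseteq\R_k$ and $G'\subseteq\R_{k'}$:
\begin{equation}\label{eq:diff}
c(E,F)=\frac{\hCov(\bY_E-\bZ,\;\bY_F-\bZ')}
{\widehat s(\bY_E)\;\widehat s(\bY_F)},
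\end{equation}
where $\widehat s(\bU)$ is the positive square root of
\[
\widehat s^{\,2}(\bU)=\tfrac12\left\{\widehat\sigma^2(\bU-\bZ)
+\widehat\sigma^2(\bU-\bZ')-\widehat\sigma^2(\bZ-\bZ')\right\}.
\]

\subsubsection{Estimators with and without replicates}

Each estimator is the mean of $B$ terms, corresponding to $B$ choices of
sets. Without replicates, a term is $c(E,E')$ with $E\subseteq\R_j$ and
$E'\subseteq\R_{j'}$. With replicates, a term is
\begin{equation}\label{eq:theta}
\widehat\theta=
\frac{\frac14\sum_{\alpha,\beta=1}^2c(E_\alpha,E'_\beta)}
{\sqrt{|c(E_1,E_2)\,c(E'_1,E'_2)|}},
\end{equation}
evaluated at sets $E_1,E_2\subseteq\R_j$ at a fixed distance $\delta\ge p$
and sets $E'_1,E'_2\subseteq\R_{j'}$ at the same distance. When differences
are used, all correlations within a term share the same references.

\subsection{Summary of the nine estimators}

Table~\ref{tab:summary} specifies the estimators under the names used by
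\citet{achard}. The correlation of averages (CA) has a single term. The
average of correlations (AC) has one term for each pair in
$\R_j\times\R_{j'}$. The letters R, D and $\ell$ stand for replicates,
differences and local averaging. The sets $G,G'$ are voxels for D and RD,
and $\nu$-neighbourhoods for $\ell$D and $\ell$RD. In the last row,
$\bar\rho_{\V,\V',\delta}$ is the common value of $\bar\rho_{E_1,E_2}$ and
$\bar\rho_{E'_1,E'_2}$ over the replicate pairs; \ref{app:hyp} covers the
case of unequal values.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llccl}
\toprule
Sets & Term & Pearson & Differences & $v_m$, for $m=j,j'$\\
 & & $\gamma=\sigma_e^2$ & $\gamma=0$ & \\
\midrule
whole regions & $c(E,E')$ & CA & &
$\sigma_m^2\bar\rho_{\R_m}+\sigma_\varepsilon^2\bar\eta_{\R_m}$\\
voxels & $c(E,E')$ & AC & D &
$\sigma_m^2+\sigma_\varepsilon^2$\\
$\nu$-neighbourhoods & $c(E,E')$ & $\ell$CA & $\ell$D &
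$\sigma_m^2\bar\rho_{\V}+\sigma_\varepsilon^2\bar\eta_{\V}$\\
voxels & $\widehat\theta$ & R & RD &
$\sigma_m^2\rho_\delta$\\
$\nu$-neighbourhoods & $\widehat\theta$ & $\ell$R & $\ell$RD &
$\sigma_m^2\bar\rho_{\V,\V',\delta}$\\
\bottomrule
\end{tabular}
\caption{The nine estimators, and the constants $\gamma$ and $v_m$ in their
limits.}
\label{tab:summary}
\end{table}

\section{Results}

\begin{theorem}[\citealp{achard}]\label{thm:main}
Under the model of Section~\ref{sec:model}, almost surely, each estimator
$\widehat r_{jj'}$ of Table~\ref{tab:summary} is well defined for all large
$T$, and
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\widehat r_{jj'}=
\frac{\sigma_j\sigma_{j'}r_{jj'}+\gamma}
{\sqrt{(v_j+\gamma)(v_{j'}+\gamma)}}.
\end{equation}
\end{theorem}

Dividing the numerator and the denominator by $\sigma_j\sigma_{j'}$ gives
$r_{jj'}$ times the corresponding entry of Table~1 of \citet{achard}. The
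absolute values in that table can be dropped because $\rho_h>0$. The form
\eqref{eq:limit} also makes sense when $r_{jj'}=0$.

The proof, in \ref{app:proof}, shows slightly more: \eqref{eq:limit} still
holds when $B$ and the chosen sets vary with $T$ or depend on the data.

\section{Discussion}

\subsection{Comparison with the earlier proof}

The original derivation regards the numerator and the denominator of
\eqref{eq:diff} as different objects. It finds the limit of
$\widehat s^{\,2}$ by evaluating three variances, from which the variances
of the reference regions then cancel. It needs such limits for voxels and
again for neighbourhoods, then further limits for the denominators of RD
and $\ell$RD. The five Pearson estimators are treated separately.

Here $\widehat s^{\,2}$ is the diagonal of the covariance in the numerator.
The variances of the reference regions never appear, and the single limit
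\eqref{eq:K} takes the place of the four propositions. The single
cancellation \eqref{eq:cancel} takes the place of the nine deductions.

The argument also explains the layout of Table~\ref{tab:summary}.
Differences set $\gamma$ to zero and leave $v_m$ unchanged. Replicates
replace the variance $v_m$ by a covariance free of local noise, and leave
$\gamma$ unchanged. This is why the two corrections can be combined.

\subsection{Limitations}

The earlier proof is already elementary, and both proofs rest on the law of
large numbers. The gain lies in removing the intermediate results and the
separate cases. We do not address finite-sample accuracy or the empirical
comparisons of \citet{achard}. In particular, $\widehat s^{\,2}$ may be
negative for a given $T$, which is why the theorem asserts only that the
estimators are eventually defined.

\begin{thebibliography}{10}

\bibitem[Achard et~al.(2023)]{achard}
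Achard, S., Coeurjolly, J.-F., Lafaye de Micheaux, P., Lbath, H.,
Richiardi, J., 2023. Inter-regional correlation estimators for functional
magnetic resonance imaging. NeuroImage 282, 120388. Table and appendix
numbers refer to the version of arXiv:2011.08269 with this title.

\bibitem[Bergholm et~al.(2010)]{bergholm}
Bergholm, F., Adler, J., Parmryd, I., 2010. Analysis of bias in the
apparent correlation coefficient between image pairs corrupted by severe
noise. J. Math. Imaging Vis. 37, 204--219.

\bibitem[Gray and Allan(1974)]{gray}
Gray, J.E., Allan, D.W., 1974. A method for estimating the frequency
stability of an individual oscillator. Proc. 28th Annual Symposium on
Frequency Control, 243--246.

\bibitem[Grubbs(1948)]{grubbs}
Grubbs, F.E., 1948. On estimating precision of measuring instruments and
product variability. J. Amer. Statist. Assoc. 43, 243--264.

\bibitem[Lbath et~al.(2023)]{lbath}
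Lbath, H., Petersen, A., Meiring, W., Achard, S., 2023. Clustering-based
inter-regional correlation estimation. arXiv:2302.07596.

\bibitem[Liu et~al.(2022)]{liu}
Liu, R., Zhang, C., Tran, C., Achard, S., Meiring, W., Petersen, A., 2022.
A mixed model approach for estimating regional functional connectivity from
voxel-level BOLD signals. arXiv:2211.02192, revised version.

\bibitem[Maier et~al.(2026)]{maier}
Maier, A., Gruaz, L., Schrimpf, M., Brea, J., 2026. Accuracy of noise
ceiling estimators for brain scores. arXiv:2611.32792.

\bibitem[Spearman(1904)]{spearman04}
Spearman, C., 1904. The proof and measurement of association between two
things. Amer. J. Psychol. 15, 72--101.

\bibitem[Spearman(1910)]{spearman10}
Spearman, C., 1910. Correlation calculated from faulty data. Brit. J.
Psychol. 3, 271--295.

\bibitem[Vernotte and Lantz(2018)]{vernotte}
Vernotte, F., Lantz, E., 2018. Three-cornered hat and Groslambert
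covariance: a first attempt to assess the uncertainty domains.
arXiv:1810.01530.

\end{thebibliography}

\appendix

\section{Remarks on the hypotheses}\label{app:hyp}

We have made explicit two conventions that are implicit in \citet{achard}.
The examples below show that the stated limits can fail without them.
Nothing in this appendix is used in the proof.

\textit{Identical distribution in time.} Achard et al.\ assume independence
in time and apply the law of large numbers; \citet{lbath} also state
identical distribution. Independence and constant second moments alone are
not enough. Let $X$ and $\varepsilon$ be Gaussian and i.i.d.\ in time, with
$r_{jj'}=0$. Let the $e(t)$ be independent, equal to $t$ or $-t$ with
probability $1/(2t^2)$ each, and zero otherwise. Then $\sigma_e^2=1$, so
\eqref{eq:limit} is positive for CA. But by the Borel--Cantelli lemma,
almost surely $e(t)=0$ for all large $t$, so CA tends to $0$.

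Our proof uses the temporal hypothesis only to make sample covariances
converge almost surely to population covariances. Any other hypothesis with
that consequence, such as stationarity and ergodicity, serves equally well.

\textit{Position of the replicate neighbourhoods.} The notation
$\bar\rho_{\V,\V',\delta}$ presupposes that all replicate pairs give the
same average. This holds if $d=1$, if $\nu=0$, or if all pairs have the
same offset. It does not follow from the distance alone. For example, let
$E_1=\{0,1,2\}^2$. Its translates by $(4,0)$ and by $(4,4)$ are both at
distance $2$ from it. For $i,i'\in E_1$ and $h=i'-i$, the distance from $i$
to the translate of $i'$ is $4+h_1$ in the first case and $4+\max(h_1,h_2)$
in the second. The two averages therefore differ when $\rho$ is strictly
decreasing.

For pairs with unequal averages, \eqref{eq:cancel} still shows that each
term tends to \eqref{eq:limit}, with $v_j=\sigma_j^2\bar\rho_{E_1,E_2}$ and
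$v_{j'}=\sigma_{j'}^2\bar\rho_{E'_1,E'_2}$. For fixed sets, the estimator
tends to the mean of these $B$ limits.

\section{Consistency of the nine estimators}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: reduction to one statistic.}
For the Pearson estimators set $\bZ=\bZ'=0$. In all cases define
\[
\widehat K(E,F)=\hCov(\bY_E-\bZ,\;\bY_F-\bZ').
\]
Expanding the sample variance of $\bZ-\bZ'=(\bU-\bZ')-(\bU-\bZ)$ gives
$\widehat s^{\,2}(\bU)=\hCov(\bU-\bZ,\bU-\bZ')$. So with either meaning
of~$c$,
\[
c(E,F)=\frac{\widehat K(E,F)}{\sqrt{\widehat K(E,E)\,\widehat K(F,F)}}
\]
whenever $\widehat K(E,E)$ and $\widehat K(F,F)$ are positive. In
particular $c(E,E)=1$, so $c(E,E')$ is the value of \eqref{eq:theta} at
$E_1=E_2=E$, $E'_1=E'_2=E'$. Hence every term of every estimator has the
form \eqref{eq:theta}, with $E_2$ a translate of $E_1$ and $E'_2$ a
translate of $E'_1$.

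\medskip
\textit{Step 2: the limit of $\widehat K$.}
By the strong law of large numbers, averages of i.i.d.\ integrable
variables converge almost surely to their mean. Applying it to
$\bar Y_E-Z$, to $\bar Y_F-Z'$ and to their product gives, almost surely,
\[
\widehat K(E,F)\to K(E,F):=\Cov\bigl(\bar S_E+(e-Z),\;\bar S_F+(e-Z')\bigr),
\]
where $S=X+\varepsilon$. The pair $(e-Z,e-Z')$ is either $(e,e)$ or
$(-\bar S_G,-\bar S_{G'})$. By the model and \eqref{eq:ref}, its members
have covariance $\gamma$ with each other and are uncorrelated with $S_i$
for $i\in\R_j\cup\R_{j'}$. Thus $K(E,F)=\Cov(\bar S_E,\bar S_F)+\gamma$,
and averaging \eqref{eq:model} gives
\begin{equation}\label{eq:K}
K(E,F)=\gamma+
\begin{cases}
\sigma_j\sigma_{j'}r_{jj'}
 & \text{if } E\subseteq\R_j,\ F\subseteq\R_{j'},\\
\sigma_m^2\bar\rho_{E,F}+\sigma_\varepsilon^2\bar\eta_{E,F}
 & \text{if } E,F\subseteq\R_m,\ m\in\{j,j'\}.
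\end{cases}
\end{equation}

\medskip
\textit{Step 3: cancellation.}
Since $E_1$ and $E_2$ are translates, $K(E_1,E_1)=K(E_2,E_2)=:a$. We have
$a>0$, because $\bar\rho_{E_1}>0$, $\gamma\ge0$ and
$\sigma_\varepsilon^2\bar\eta_{E_1}$ is a variance.

Formula \eqref{eq:K} also gives $K(E_1,E_2)=v_j+\gamma>0$. Indeed,
$E_1=E_2$ in the first three rows of Table~\ref{tab:summary}, and
$\bar\eta_{E_1,E_2}=0$ in the last two because $\delta\ge p$. The same
holds in $\R_{j'}$, with $a'$ and $v_{j'}$.

Every quantity under a square root therefore has a positive limit. So
$\widehat\theta$ is eventually defined, with or without the absolute value
(which Achard et al.\ omit for $\ell$RD), and almost surely
\begin{equation}\label{eq:cancel}
\widehat\theta\;\longrightarrow\;
\frac{(\sigma_j\sigma_{j'}r_{jj'}+\gamma)/\sqrt{aa'}}
{\sqrt{(v_j+\gamma)(v_{j'}+\gamma)/(aa')}}
=\frac{\sigma_j\sigma_{j'}r_{jj'}+\gamma}
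{\sqrt{(v_j+\gamma)(v_{j'}+\gamma)}}.
\end{equation}
Since $\mathcal C$ is finite, each estimator has finitely many possible
terms, and almost surely all of them have this limit. Any mean of such
terms, however they are selected, lies between the smallest and the
largest, and so has the same limit.
\end{proof}

\end{document}
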